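\documentclass[10pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\DD}{\overline{\mathbb D}^{\,2}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Stability Theorem for\\ Doubly Indexed Discrete Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem for the Fornasini--Marchesini system
\[ x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}, \]
where $A$ and $B$ are arbitrary complex $n\times n$ matrices, in the form established by Bourget and McMillen. For bounded data on the axes and Pringsheim convergence, asymptotic stability is equivalent to each of three conditions: $\rho(A+wB)<1$ on the unit circle, $\rho(z_1A+z_2B)<1$ on the closed bidisk, and $\det(I-z_1A-z_2B)\ne0$ on the closed bidisk. The proof uses one explicit solution on a finite square and one recurrence for polynomials. It needs no subharmonic functions, maximum principle, resolvents or power series. In the same setting, the explicit solution also shows, without the Baire category theorem, that attractivity implies Lyapunov stability.
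\end{abstract}

\section{Introduction}

Let $A$ and $B$ belong to $\mathcal M_n(\C)$, the algebra of complex $n\times n$ matrices, and let $\mathcal S(A,B)$ be the system
\begin{equation}\label{FM}
x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}\qquad(i,j\ge1),
\end{equation}
in which the bounded sequences $\{x_{i,0}\}$ and $\{x_{0,j}\}$ are given.

For a recurrence $x_{k+1}=Ax_k$ with one index, asymptotic stability amounts to the bound $\rho(A)<1$ on the spectral radius. The analogue with two indices goes back to Fornasini and Marchesini \cite{FM78,FM80}, who placed the data on a diagonal and used Huang's theorem \cite{Hu72} on zeros in the bidisk. Bachelier et al.\ \cite{Ba23} relate the resulting determinant condition to exponential stability. For bounded data on the axes, with decay required as $\min\{i,j\}\to\infty$, Bourget and McMillen \cite[Theorem 5.1]{BM1} proved that asymptotic stability is equivalent to
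\[ \rho(z_1A+z_2B)<1\qquad(|z_1|\le1,\ |z_2|\le1), \]
to the same inequality for $z_1=1$ and $|z_2|=1$, and to the determinant condition.

Their proof has three substantial steps, which they revisited in \cite{BM2,BM4}.
\begin{itemize}
\item \emph{An eigenvalue outside the closed unit disk causes instability.} This is deduced from the growth of anti-diagonal sums in \cite[Corollary 3.6]{BM1}, and from bounds on sums of words in $A$ and $B$ in \cite[Corollary 3.3]{BM2}.
\item \emph{The condition on the circle extends to the bidisk.} In \cite{BM1,BM2} this rests on Vesentini's theorem \cite{Ve68} on the subharmonicity of the spectral radius. A lighter argument in \cite[Lemma 5.2]{BM4} uses a contour integral of the resolvent and the maximum modulus principle.
\item \emph{The determinant condition gives stability.} All three papers expand $(I-z_1A-z_2B)^{-1}$ on a larger bidisk, identify its Taylor coefficients with word sums, and insert the resulting bounds into a representation formula for $x_{i,j}$. An appeal in \cite{BM1} to a Baire category argument at this point is already avoided in \cite{BM2,BM4}.
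\end{itemize}

Our aim is a simpler proof of the whole theorem. The main observation is that the first two steps come from a single formula. If $(z_1A+z_2B)v=v$, then
\[ x_{i,j}=z_1^{N-i}z_2^{N-j}v\qquad(0\le i,j\le N) \]
solves \eqref{FM} on a square and equals $v$ at its far corner. When $|z_1|,|z_2|<1$, its boundary values tend to zero as $N$ grows, which rules out Lyapunov stability. When $|z_1|,|z_2|\le1$, they stay bounded, which rules out uniform decay. It remains to derive uniform decay directly from the condition on the circle. We do this by writing $x_{i,j}$ as a coefficient of a polynomial in one variable. The only analytic tools are the stability criterion for one index, the compactness of the circle, and averaging over the circle.

The paper is arranged in four further sections.
\begin{itemize}
\item Section 2 recalls the notions of stability.
\item Section 3 contains two lemmas, one for the explicit solution and one for the polynomial recurrence.
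\item Section 4 proves the theorem. A complement, not needed for that proof, recovers the result of \cite[Theorem 3.4]{BM1} that attractivity implies Lyapunov stability in this setting.
\item Section 5 comments on the scope of the method.
\end{itemize}

\section{Definitions}

We work in the setting of \cite{BM1}. Write $\N=\{1,2,\dots\}$ and
\[ \T=\{z\in\C:|z|=1\},\qquad \DD=\{(z_1,z_2)\in\C^2:|z_1|\le1,\ |z_2|\le1\}. \]
Fix any norm on $\C^n$, and give matrices the induced norm. We use the convention $0^0=1$. A \emph{solution} is an array satisfying \eqref{FM} whose boundary data $\xi=(\{x_{i,0}\}_{i\ge1},\{x_{0,j}\}_{j\ge1})$ are bounded, that is,
\[ \|\xi\|:=\sup_{k\ge1}\max\{\|x_{k,0}\|,\|x_{0,k}\|\}<\infty. \]
The value $x_{0,0}$ does not occur in \eqref{FM} and plays no role.

\begin{defn}
We call $\mathcal S(A,B)$
\begin{enumerate}
\item[(a)] \emph{Lyapunov stable} if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|\xi\|<\delta$ implies $\|x_{i,j}\|<\varepsilon$ for all $i,j\in\N$;
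\item[(b)] \emph{attractive} if, for some $\delta>0$, every solution with $\|\xi\|<\delta$ tends to zero in the sense of Pringsheim, that is, as $\min\{i,j\}\to\infty$;
\item[(c)] \emph{asymptotically stable} if both (a) and (b) hold.
\end{enumerate}
\end{defn}

\begin{rem}\label{basic}
Two consequences of the form of \eqref{FM} will be used.
\begin{enumerate}
\item By induction on $i+j$, the boundary data determine exactly one solution. Its values for $1\le i,j\le N$ are linear functions of the vectors $x_{k,0}$ and $x_{0,k}$ with $1\le k\le N$.
\item By scaling, every solution of an attractive system tends to zero, whatever the size of $\|\xi\|$.
\end{enumerate}
\end{rem}

\section{Preliminary results}

The first lemma turns a zero of $\det(I-z_1A-z_2B)$ into a family of solutions. Testing a difference scheme on exponential solutions is a classical device, associated with von Neumann and with Godunov and Ryaben'kii \cite{GR63}. Part (b) is the plane wave used in \cite{BM1}, and truncated boundary data are used in \cite[Proposition 2.2 and Lemma 4.1]{BM4}. Here we normalize at the far corner of a square, so that one formula covers the closed bidisk.

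\begin{lem}\label{test}
Suppose that $(z_1A+z_2B)v=v$, where $(z_1,z_2)\in\DD$ and $\|v\|=1$.
\begin{enumerate}
\item[(a)] For each $N\in\N$ there is a solution $x^{(N)}$ whose boundary data $\xi^{(N)}$ vanish beyond the index $N$ and which satisfies
\begin{equation}\label{wave}
x^{(N)}_{i,j}=z_1^{N-i}z_2^{N-j}v\qquad(0\le i,j\le N).
\end{equation}
In particular,
\[ \|x^{(N)}_{N,N}\|=1\qquad\text{and}\qquad\|\xi^{(N)}\|\le\max\{|z_1|,|z_2|\}^N. \]
\item[(b)] If $|z_1|=|z_2|=1$, then $\mathcal S(A,B)$ is not attractive.
\end{enumerate}
\end{lem}

\begin{proof}
For $1\le i,j\le N$, the array \eqref{wave} satisfies
\[ Ax^{(N)}_{i-1,j}+Bx^{(N)}_{i,j-1}=z_1^{N-i}z_2^{N-j}(z_1A+z_2B)v=x^{(N)}_{i,j}. \]
Extending its boundary values by zero gives (a), by Remark \ref{basic}. If $|z_1|=|z_2|=1$, the same computation shows that $z_1^{-i}z_2^{-j}v$ is a solution on the whole quadrant. It has norm one everywhere, which gives (b).
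\end{proof}

The second lemma bounds an arbitrary solution in terms of the numbers
\[ \mu_m=\max_{w\in\T}\|(A+wB)^m\|\qquad(m\ge0). \]
Fourier inversion along anti-diagonals is used in \cite[Theorem 6.2]{BM1} for summable boundary data. To handle bounded data, we first discard the terms whose degrees prevent them from contributing.

\begin{lem}\label{bound}
Every solution satisfies, for all $i,j\in\N$,
\begin{equation}\label{apriori}
\|x_{i,j}\|\le\sum_{k=1}^{j}\mu_{i+j-1-k}\,\|Ax_{0,k}\|+\sum_{k=1}^{i}\mu_{i+j-1-k}\,\|Bx_{k,0}\|.
\end{equation}
\end{lem}

\begin{proof}
Put $P_k(w)=\sum_{l=1}^{k-1}x_{k-l,l}\,w^l$, so that $P_1=0$ and $x_{i,j}$ is the coefficient of $w^j$ in $P_{i+j}$. By \eqref{FM},
\[ P_{k+1}(w)=A\bigl(P_k(w)+w^kx_{0,k}\bigr)+wB\bigl(x_{k,0}+P_k(w)\bigr), \]
and therefore
\begin{equation}\label{iterate}
P_{i+j}(w)=\sum_{k=1}^{i+j-1}(A+wB)^{i+j-1-k}\bigl(w^kAx_{0,k}+wBx_{k,0}\bigr).
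\end{equation}
The term containing $x_{0,k}$ is divisible by $w^k$, so it contributes to $x_{i,j}$ only if $k\le j$. The term containing $x_{k,0}$ has degree at most $i+j-k$, so it contributes only if $k\le i$. Finally, the coefficient of $w^j$ in a vector polynomial $Q$ is the mean of $w^{-j}Q(w)$ over $\T$, so its norm is at most $\max_{\T}\|Q\|$. Applying this to each contributing term gives \eqref{apriori}.
\end{proof}

\section{The general matrix case}

Statements (a)--(d) below are those of \cite[Theorem 5.1]{BM1}. The estimate (e), which is also listed in \cite[Theorem 5.3]{BM4}, serves to connect them.

\begin{theo}[Fornasini--Marchesini, Bourget--McMillen]\label{main}
For any $A,B\in\mathcal M_n(\C)$, each of these statements implies the others:
\begin{enumerate}
\item[(a)] $\mathcal S(A,B)$ is asymptotically stable, for bounded boundary data and Pringsheim convergence;
\item[(b)] $\rho(A+wB)<1$ whenever $w\in\T$;
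\item[(c)] $\rho(z_1A+z_2B)<1$ whenever $(z_1,z_2)\in\DD$;
\item[(d)] $\det(I-z_1A-z_2B)$ has no zero in $\DD$;
\item[(e)] there are $K>0$ and $r\in(0,1)$ such that every solution satisfies
\[ \|x_{i,j}\|\le K(r^i+r^j)\|\xi\|\qquad(i,j\in\N). \]
\end{enumerate}
\end{theo}

\begin{proof}
$[(a)\Rightarrow(b)]$. Suppose that $(A+wB)v=\lambda v$ with $w\in\T$, $|\lambda|\ge1$ and $\|v\|=1$. Apply Lemma \ref{test} with $(z_1,z_2)=(1/\lambda,w/\lambda)$. If $|\lambda|=1$, the system is not attractive. If $|\lambda|>1$, then $\|\xi^{(N)}\|\le|\lambda|^{-N}\to0$ while $\|x^{(N)}_{N,N}\|=1$, so the system is not Lyapunov stable.

\medskip\noindent
$[(b)\Rightarrow(e)]$. The sets $\{w\in\T:\|(A+wB)^{2^k}\|<1\}$ are open in $\T$ and increase with $k$. They cover $\T$, because the powers of a matrix of spectral radius less than one tend to zero. By compactness one of them equals $\T$, so $\mu_p\le r^p$ for some $p\in\N$ and $r\in(0,1)$. Since $\mu_{m+p}\le r^p\mu_m$, we get $\mu_m\le Cr^m$ for all $m\ge0$, where $C=\max_{0\le m<p}\mu_mr^{-m}$. Summing the two geometric series in \eqref{apriori} gives
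\[ \|x_{i,j}\|\le\frac{C}{1-r}\bigl(\|A\|r^{i-1}+\|B\|r^{j-1}\bigr)\|\xi\|. \]

\medskip\noindent
$[(e)\Rightarrow(a)]$. The bound in (e) is at most $2K\|\xi\|$, and it tends to zero as $\min\{i,j\}\to\infty$.

\medskip\noindent
$[(e)\Rightarrow(d)]$. If the determinant had a zero in $\DD$, the solutions of Lemma \ref{test}(a) would satisfy $1=\|x^{(N)}_{N,N}\|\le2Kr^N$ for every $N$, which is impossible.

\medskip\noindent
$[(d)\Rightarrow(c)\Rightarrow(b)]$. If $(z_1,z_2)\in\DD$ and $z_1A+z_2B$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$, then the determinant vanishes at $(z_1/\lambda,z_2/\lambda)\in\DD$. Thus (d) implies (c), and (b) is a special case of (c).
\end{proof}

\begin{rem}
The compactness step is the familiar proof of Dini's theorem. The bound $\mu_m\le Cr^m$ also occurs in \cite[Lemma 5.2]{BM4}, where it is combined with the maximum modulus principle to reach (d). Decay is then derived from (d) by Cauchy estimates in two variables. Above, the bound gives decay at once, and (d) follows from the decay. Reversing the order in this way is what makes complex analysis unnecessary.
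\end{rem}

\begin{rem}
Taking the coefficient of $w^j$ in \eqref{iterate} exactly, instead of estimating it, yields the word-sum formula of \cite[Proposition 3.1]{BM1}. Thus \eqref{iterate} is also a short derivation of that formula, although the words themselves are never needed here.
\end{rem}

\subsection{An additional stability result}

Bourget and McMillen showed that attractivity implies Lyapunov stability \cite[Theorem 3.4]{BM1}, and extended this to more indices in \cite{BM3}. The proof in \cite{BM1} combines the Baire category theorem with word-sum estimates on strips along the axes. We obtain the result for two indices by adding up the solutions of Lemma \ref{test}. The argument is of the classical gliding hump type, and the recursive choice of signs parallels the choice of phases in \cite[Lemma 3.2]{BM1}.

\begin{Prop}
Let $A,B\in\mathcal M_n(\C)$. If $\mathcal S(A,B)$ is attractive, for bounded boundary data and Pringsheim convergence, then statement (d) of Theorem \ref{main} holds. Hence $\mathcal S(A,B)$ is Lyapunov stable.
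\end{Prop}

\begin{proof}
Suppose that (d) fails at $(z_1,z_2)\in\DD$. Take $v$ and $x^{(N)}$ as in Lemma \ref{test}, and put $q=z_1z_2$. Part (b) of that lemma gives $|q|<1$, so we can fix $L\in\N$ with $|q|^L\le1/3$.

The vectors $x^{(N)}_{m,0}$ and $x^{(N)}_{0,m}$ vanish for $N<m$ and have norm at most $|q|^{N-m}$ for $N\ge m$. Hence, for any signs $s_l=\pm1$, the series
\[ x=\sum_{l\ge1}s_l\,x^{(lL)} \]
converges at each boundary point to a vector of norm at most $1/(1-|q|)$. By Remark \ref{basic}, it also converges at each interior point, and its sum is a solution. By \eqref{wave},
\[ x_{kL,kL}=h_k+s_kv+\sum_{l>k}s_l\,q^{(l-k)L}v,\qquad\text{where}\quad h_k=\sum_{l<k}s_l\,x^{(lL)}_{kL,kL}. \]
The sum over $l>k$ has norm at most $\sum_{t\ge1}3^{-t}=1/2$. The vector $h_k$ depends only on $s_1,\dots,s_{k-1}$, and $\|h_k+v\|+\|h_k-v\|\ge2$. We may therefore choose the signs one after another so that $\|h_k+s_kv\|\ge1$. Then $\|x_{kL,kL}\|\ge1/2$ for every $k$, contrary to attractivity. So (d) holds, and Theorem \ref{main} gives Lyapunov stability.
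\end{proof}

\section{Concluding remarks}

Theorem \ref{main} comes from comparing a lower bound for particular solutions with an upper bound for all solutions. The upper bound \eqref{apriori} holds without any spectral assumption. For example, if $\mu=\sup_m\mu_m$ is finite and the boundary data are summable, it gives
\[ \sup_{i,j\ge1}\|x_{i,j}\|\le\mu\sum_{k\ge1}\bigl(\|Ax_{0,k}\|+\|Bx_{k,0}\|\bigr). \]
This yields the conclusion of \cite[Theorem 6.2]{BM1}, where the finiteness of $\mu$ comes from a Kreiss condition.

The two lemmas do not decide Lyapunov stability for bounded data in the borderline case $\max_{w\in\T}\rho(A+wB)=1$. There $\mu_m\ge1$ for all $m$, so \eqref{apriori} gives no uniform bound. That case is studied in \cite{BM5}.

\end{document}
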